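# A square-root law for the tensor ranks of the MTTA in systems of loosely interconnected components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vector that lists, for every initial state of a stochastic automata network, the mean time until all its $k$ components have failed. We assume that every component is exposed to fatal shocks, and that synchronizations have bounded size and bounded total rate per component.

Let $w$ be the largest total rate of the synchronizations crossing a cut of the tensor train (TT). Without repairs, we prove that entrywise relative accuracy $\epsilon$ is achieved with TT-ranks $\exp(O(\sqrt{w\log(1/\epsilon)}))$, up to a factor polynomial in $k$, $1/\epsilon$, the local dimensions and the rates. The order of the exponent is optimal: it is attained on every bounded-degree topology of large cutwidth, by weakly coupled components with $O(\log k)$ states. A slightly weaker upper bound holds with subcritical local repairs.

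We also identify a mechanism responsible for large ranks. For non-repairable networks of bounded degree, rates and local dimension in which components do not shield each other, the canonical rank is $k^{O(\log(1/\epsilon))}$, whatever the topology. For a two-state load-sharing model we locate the exact threshold between polynomial and superpolynomial ranks.

## 1. Introduction

The generator of a Markov chain built from $k$ interacting components has a short Kronecker description, but the vectors on which it acts have exponential length. Low-rank tensor formats have been used to compress stationary distributions [2, 12] and time-marginal distributions [8].

Masetti and Robol [16] applied tensor trains to the mean time to absorption (MTTA), and treated chains with about $10^{15}$ potential states. They observed that the ranks depend on the interconnection topology, and left open how weak connections and TT-ranks are related. We address this question for the solution vector $x$, whose entry $x(s)$ is the MTTA from the state $s$.

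Existing a priori estimates do not answer it. Exponential sums handle Kronecker sums, that is, independent components [9]. Kressner and Uschmajew [13] allow interactions, but their decay rates deteriorate with the condition number. Gelß, Matera, Schneider and Uschmajew [7] obtain stronger bounds for definite nearest-neighbour operators on a line, again under control of the condition number. Recent bounds for PageRank vectors [6] concern product chains and two-block mixtures of them. Here the topology is arbitrary, and the condition number is unbounded as $k$ grows. Moreover, the quantity of interest is a single entry of $x$, so we need entrywise accuracy. General entrywise TT estimates [3] require a bound on a factorization quasi-norm, which is not available for $x$.

Under the assumptions of Section 2, we prove the following.

1. **A square-root law** (Theorem 4.4). Without repairs, ranks $\exp(O(\sqrt{w\log(1/\epsilon)}))$ suffice, up to a polynomial factor. The usual area-law heuristic would suggest $\exp(O(w))$. With subcritical repairs, $\log(1/\epsilon)$ becomes $\log(k\Gamma/\epsilon)$, where $\Gamma$ bounds the rates.
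2. **Its optimality** (Theorem 5.2). Weakly coupled non-repairable components with $O(\log k)$ states attain this exponent on every bounded-degree graph, when $\epsilon$ is small and $w$ is large compared with $\log(1/\epsilon)$.
3. **Bounds independent of the topology** (Theorem 4.5). For non-repairable networks of bounded degree and rates with *no shielding*, the canonical rank is polynomial at every fixed accuracy. This covers the reliability model of [16] when its degrees and rate ratios are bounded.
4. **A sharp threshold** (Theorem 7.2). Suppose that a component fails $\beta$ times faster once all its neighbours have failed. At fixed small accuracy, the ranks on grids and bounded-degree expanders are polynomial for $1\le\beta<2$, and stretched exponential for $\beta>2$.

The square root is the one known from the quantum communication complexity of set disjointness [4, 19]. Related polynomial approximations have been used for entanglement bounds [1]. We borrow the approximation of the OR function [5, 11, 21], Maurey's sampling argument [18], histories in the spirit of information percolation [15], and Sherstov's pattern matrices [20]. The main new step is to express system failure through the failure of sparse random sets of components, and to prove that few synchronizations across any cut can influence such a set.

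Sections 2 and 3 introduce the model and the tensor tools. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 contains computational remarks, Section 7 the case studies, and Section 8 the conclusions.

## 2. Stochastic automata networks

We consider $k\ge2$ automata, each with at most $n$ states. One state of each automaton, denoted by $0$, is *failed*, and the others are *working*. The potential state space $\mathcal{PS}$ is the product of the local state sets. We write $|s|$ for the number of working automata in $s$, and $\mathbf 0$ for the state with $|s|=0$.

A transition $\sigma$ has a rate $\lambda_\sigma$, a set $V_\sigma$ of participants, and $\{0,1\}$-matrices $W^{(\sigma,i)}$ with at most one nonzero entry per row. For $i\notin V_\sigma$ we have $W^{(\sigma,i)}=I$. The transition is *local* if $|V_\sigma|=1$, and a *synchronization* otherwise. If $E^{(\sigma,i)}$ is the diagonal matrix of the row sums of $W^{(\sigma,i)}$, the generator is

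$$
Q=\sum_\sigma\lambda_\sigma(P_\sigma-I),\qquad P_\sigma=I+\bigotimes_{i=1}^kW^{(\sigma,i)}-\bigotimes_{i=1}^kE^{(\sigma,i)}. \tag{1}
$$

Thus $(P_\sigma f)(s)=f(\phi_\sigma(s))$, where $\phi_\sigma$ fires $\sigma$ if all participants enable it, and does nothing otherwise.

We give each transition an independent Poisson clock of rate $\lambda_\sigma$, and apply $\phi_\sigma$ at each *ring* of that clock. This defines the trajectories $X^s(t)$ from all initial states $s$ simultaneously.

The following assumptions hold throughout.

- **(A1)** Each automaton has a local transition of rate $1$, its *shock*, which sends all its states to $0$.
- **(A2)** Synchronizations have at most $q$ participants, where $q\ge2$, and never move an automaton out of $0$. Those involving a given automaton have total rate at most $\Lambda$.
- **(A3)** The local transitions that move a given automaton out of $0$, its *repairs*, have total rate at most $\mu$, and
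$$\rho:=(q-1)\Lambda\,\frac{\mu}{1+\mu}<1.$$

Assumption (A1) fixes the time unit, and further failure transitions are allowed. Assumption (A3) holds for every $\Lambda$ if $\mu=0$, and for every $\mu$ if $(q-1)\Lambda\le1$. We let $\Gamma\ge2$ bound the total rate of all transitions involving any one automaton.

Let $\tau$ be the hitting time of $\mathbf 0$. The *MTTA vector* is
$$x(s)=\mathbb E_s\tau .$$
After making $\mathbf 0$ absorbing, this is the solution of the linear system in [16], up to its sign and its entry at $\mathbf 0$.

## 3. Low-rank tensors

### 3.1. Cuts and ranks

A *cut* is a set $A\subset\{1,\dots,k\}$. For a tensor $y$ on $\mathcal{PS}$, let $\operatorname{rank}_A y$ be the rank of the unfolding whose rows are indexed by the coordinates in $A$.

The TT-ranks correspond to the cuts $\{1,\dots,j\}$ [17]. The hierarchical Tucker ranks correspond to the at most $2k$ cuts of a dimension tree [10]. The canonical (CP) rank is the least number of rank-one tensors summing to $y$, and it bounds every $\operatorname{rank}_Ay$.

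A synchronization *crosses* $A$ if it has participants both inside and outside $A$. We denote by $w(A)$ the total rate of these synchronizations. By (1), applying $P_\sigma$ multiplies $\operatorname{rank}_A$ by at most $3$ if $\sigma$ crosses $A$, and does not increase it otherwise.

We call $y$ an *$\epsilon$-approximation* if
$$|y(s)-x(s)|\le\epsilon\,x(s)\qquad\text{for all }s\in\mathcal{PS}.$$
Equivalently, $\pi_0^Ty$ gives the MTTA with relative error at most $\epsilon$ for every initial distribution $\pi_0$. We always take $0<\epsilon\le1/2$.

### 3.2. Exponential sums

We use exponential sums to approximate the indicator of zero on the nonnegative integers. The construction adapts the small-error approximation of the OR function [5, 11, 21].

**Lemma 3.1.** *Let $L\ge1$ be an integer and $w\ge L$. There is an exponential sum*
$$\psi(m)=\sum_{j=0}^Dc_je^{-jm/w},\qquad D\le10\sqrt{wL},\qquad\sum_j|c_j|\le14^D,$$
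*such that $\psi(0)=1$ and $|\psi(m)|\le e^{-L}$ for all integers $m\ge1$.*

*Proof.* Let $T_r$ be the Chebyshev polynomial of degree $r$, and set $u_m=e^{-m/w}$. For $1\le m\le L$, put
$$r_m=\lceil2\sqrt{w/m}\,\rceil,\qquad b_m=\frac{1-\cos(\pi/(2r_m))}{1-u_m}.$$
Since $1-u_m\ge m/(2w)$, we have $b_m\le\pi^2/16<1$. With $r=\lceil3\sqrt{wL}\,\rceil$, define
$$p(u)=\frac{T_r(u/u_L)}{T_r(1/u_L)}\prod_{m=1}^LT_{r_m}\bigl(1-b_m(1-u)\bigr).$$

Each factor equals $1$ at $u=1$ and has modulus at most $1$ on $[0,1]$. The factor with index $m$ vanishes at $u_m$. Moreover,
$$T_r(1/u_L)\ge T_r(1+L/w)\ge\tfrac12\bigl(1+\sqrt{L/w}\bigr)^r\ge\tfrac128^L\ge e^L,$$
so $|p|\le e^{-L}$ on $[0,u_L]$. Hence $\psi(m)=p(u_m)$ has the required values.

The degree of $p$ is $D\le4\sqrt{wL}+\sum_{m\le L}3\sqrt{w/m}\le10\sqrt{wL}$. Since $|p|\le1$ on $[0,1]$, Bernstein's growth inequality gives $|p(u)|\le(3+\sqrt{10})^D\le7^D$ for complex $|u|=1$. By Cauchy's estimate, each of the $D+1\le2^D$ coefficients has modulus at most $7^D$. ∎

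## 4. Approximating the MTTA

In Sections 4.1 and 4.2, constants depend only on $q$, $\Lambda$ and $\mu$, and $C$ may change from line to line.

### 4.1. Histories

Mark some of the synchronizations, writing $\chi_\sigma=1$ if $\sigma$ is marked and $\chi_\sigma=0$ otherwise. We attach to each automaton a bit $\xi_i(t)$ and a set $H_i(t)$ of rings of marked synchronizations. We write $H_B=\bigcup_{i\in B}H_i$. For this construction only, we add dummy repairs with no effect on the chain, so that each automaton has repair rate exactly $\mu$.

Initially $\xi_i=1$ and $H_i=\emptyset$. The only updates are the following.

- A shock at $i$ sets $\xi_i=0$ and $H_i=\emptyset$.
- A repair at $i$ sets $\xi_i=1$.
- A ring of a synchronization $\sigma$ replaces $H_i$ by $H_{V_\sigma}$ for every $i\in V_\sigma$ with $\xi_i=1$. If $\sigma$ is marked, the current ring is added to these sets.

These processes depend on the clocks, but not on the initial state. By (A2), $\xi_i(t)=0$ implies $X_i^s(t)=0$ for all $s$. It also implies $H_i(t)=\emptyset$.

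For a set $S$ of automata, define the random tensor
$$f_{t,S}(s)=\mathbb 1\{X_i^s(t)=0\text{ for all }i\in S\}.$$

**Lemma 4.1.** *If the marked synchronizations are those crossing $A$, then $\operatorname{rank}_Af_{t,S}\le3^{|H_S(t)|}$. If all synchronizations are marked, the same bound holds for the CP rank.*

*Proof.* Let $\mathcal D$ be the set of marked rings up to time $t$ that are not in $H_S(t)$. Let $\tilde X^s$ be the trajectory that ignores the rings in $\mathcal D$. We claim that $\tilde X_i^s=X_i^s$ whenever $H_i\cap\mathcal D=\emptyset$.

This holds initially, and local transitions preserve it. Consider a synchronization involving $i$. If $\xi_i=0$, both trajectories have $i$ failed. If $\xi_i=1$ and the updated $H_i$ avoids $\mathcal D$, then the ring is not ignored, and all participants agreed before it. They therefore agree after it, which proves the claim.

It follows that $f_{t,S}=P_{\sigma_1}\cdots P_{\sigma_m}f_{0,S}$, where the product runs chronologically over the rings outside $\mathcal D$. The tensor $f_{0,S}$ has rank one, and exactly $|H_S(t)|$ factors are marked. Both statements follow from (1). ∎

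The next lemma is the main probabilistic estimate. It is uniform in $t$ and $k$.

**Lemma 4.2.** *There are constants $z>1$ and $C,\gamma>0$ with the following properties.*

*(i) If the marked synchronizations have total rate at most $w$, there are numbers $g_i(t)\ge0$ such that, for all $S$ and $t$,*
$$\mathbb E\,z^{|H_S(t)|}\le\prod_{i\in S}(1+g_i(t)),\qquad\sum_{i=1}^kg_i(t)\le Cw.$$

*(ii) For all $s,s'$ and $t$, we have $\mathbb P(X^s(t)\ne X^{s'}(t))\le Cke^{-\gamma t}$.*

*Proof.* The bits $\xi_i$ are independent. Their common mean $a(t)$ satisfies $a'=-a+\mu(1-a)$, so $a(t)\le\bar a+e^{-t}$ with $\bar a=\mu/(1+\mu)$. Write $z=1+\zeta$ and set
$$Y_B=z^{|H_B|}\prod_{i\in B}\xi_i,\qquad m_B(t)=\mathbb EY_B(t).$$

We use Harris's inequality [14, Theorem 20.4]: two bounded functions of a Poisson process are nonnegatively correlated if both increase with the points in a given region and decrease with the points outside it.

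Condition on the synchronization clocks. The update rules are monotone, so $Y_B$ increases when repairs are added and decreases when shocks are added. A product of factors $1-\xi_j$ has the opposite monotonicity. Hence
$$\mathbb E\Bigl[Y_B\prod_{j\in U}(1-\xi_j)\Bigr]\le(1-a)^{|U|}m_B. \tag{2}$$
For $U$ disjoint from $B$, splitting according to the set $U'=\{j\in U:\xi_j=1\}$ gives
$$\mathbb E\Bigl[z^{|H_{B\cup U}|}\prod_{i\in B}\xi_i\Bigr]\le m_{B,U}:=\sum_{U'\subseteq U}(1-a)^{|U\setminus U'|}m_{B\cup U'}. \tag{3}$$

A shock at $i\in B$ sends $Y_B$ to zero. A repair at $i\in B$ increases it by $(1-\xi_i)Y_{B\setminus i}$. A synchronization $\sigma$ meeting $B$ replaces it by $z^{\chi_\sigma+|H_{B\cup V_\sigma}|}\prod_{i\in B}\xi_i$. In the rest of the proof, sums over $\sigma$ run over synchronizations. By (2) and (3),
$$m_B'\le-|B|m_B+\mu(1-a)\sum_{i\in B}m_{B\setminus i}+\sum_{\sigma:\,V_\sigma\cap B\ne\emptyset}\lambda_\sigma\bigl(z^{\chi_\sigma}m_{B,V_\sigma\setminus B}-m_B\bigr). \tag{4}$$

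The right-hand side is linear with nonnegative off-diagonal coefficients, so the comparison principle applies. We look for a supersolution $\bar m_B=\prod_{i\in B}(a+g_i)$ with $g_i\ge0$. For this choice, $\bar m_{B,U}=\bar m_B\prod_{j\in U}(1+g_j)$. Substitution in (4) shows that it is enough to have
$$g_i'\ge-g_i+(a+g_i)\sum_{\sigma:\,i\in V_\sigma}\lambda_\sigma\Bigl(z^{\chi_\sigma}\prod_{j\in V_\sigma\setminus i}(1+g_j)-1\Bigr). \tag{5}$$

By (A3), we can fix $\delta>0$ such that $(q-1)\Lambda(\bar a+\delta)(1+\delta)^q\le1-\gamma$, where $\gamma=(1-\rho)/2$. Set
$$b(t)=(a(t)+\delta)(1+\delta)^q,\qquad v_i=\sum_{\sigma:\,i\in V_\sigma}\lambda_\sigma\chi_\sigma,\qquad N_{ij}=\sum_{\sigma:\,i,j\in V_\sigma}\lambda_\sigma\quad(i\ne j),$$
with $N_{ii}=0$. Let $g$ solve
$$g'=-g+b(t)(Ng+\zeta v). \tag{6}$$
If $g(0)\ge0$, then $g\ge0$. If also $\zeta\le\delta$ and $g_i\le\delta$ for all $i$, then (6) implies (5).

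The matrix $N$ is symmetric and nonnegative, with row sums at most $(q-1)\Lambda$. The propagator of (6) from time $u$ to time $t$ therefore has $1$-norm and $\infty$-norm at most
$$\exp\Bigl(-(t-u)+(q-1)\Lambda\int_u^tb\Bigr)\le C_0e^{-\gamma(t-u)}.$$
Moreover, $\|v\|_\infty\le\Lambda$ and $\|v\|_1\le qw$. With $g(0)=0$ we obtain $\|g\|_\infty\le C_1\zeta$ and $\|g\|_1\le C_1\zeta w$.

Choose $\zeta=\delta/\max(1,C_0,C_1)$. Then (5) holds, so $m_B\le\bar m_B$ at all times. Inequality (3) with $B=\emptyset$ proves (i).

For (ii), mark nothing, and start instead from $H_i(0)=\{*\}$ for all $i$, where $*$ is a new symbol. The induction of Lemma 4.1 shows that $X_i^s(t)$ is independent of $s$ whenever $*\notin H_i(t)$. The comparison above applies with $v=0$ and $g_i(0)=\zeta$. It gives
$$\zeta\,\mathbb P(*\in H_i(t))=\mathbb Ez^{|H_i(t)|}-1\le g_i(t)\le C_0\zeta e^{-\gamma t}.$$
A union bound over $i$ completes the proof. ∎

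### 4.2. The square-root law

The state $\mathbf 0$ is reachable from every state. Hence $Q$ has a unique stationary distribution $\pi$, and $\pi(\mathbf 0)>0$. For a function $\varphi$ on $\mathcal{PS}$, define
$$\mathcal U\varphi(s)=\int_0^\infty\mathbb E\bigl[\varphi(X^{\mathbf 0}(t))-\varphi(X^s(t))\bigr]\,dt.$$
The integral converges by Lemma 4.2(ii).

**Lemma 4.3.** *We have*
$$\mathcal U\varphi(s)=\mathbb E_s\int_0^\tau\bigl(\pi(\varphi)-\varphi(X(t))\bigr)\,dt. \tag{7}$$
*In particular, $\mathcal U\mathbb 1_{\{\mathbf 0\}}=\pi(\mathbf 0)x$. Moreover, there is a constant $C_2$ such that $\pi(\mathbf 0)x(s)\ge(k\Gamma)^{-C_2}$ for all $s\ne\mathbf 0$.*

*Proof.* The backward Kolmogorov equation gives $Q\,\mathcal U\varphi=\varphi-\pi(\varphi)$. Since $\mathcal U\varphi(\mathbf 0)=0$, Dynkin's formula yields (7).

For $s\ne\mathbf 0$ we have $x(s)\ge1/\Gamma$. This proves the lower bound when $\pi(\mathbf 0)\ge e^{-(q+1)\mu-1}$, so assume the opposite inequality.

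Let $\mu_i$ be the actual repair rate of automaton $i$. An automaton is failed if it has had a shock since its last repair, so $\pi(\mathbf 0)\ge\prod_i(1+\mu_i)^{-1}$. Consequently $\sum_i\mu_i>(q+1)\mu+1$.

Let $R_j=\sum_\sigma\lambda_\sigma x(\phi_\sigma(\mathbf 0))$, summed over the repairs of $j$. Then $\sum_jR_j=(Qx)(\mathbf 0)=1/\pi(\mathbf 0)-1$. We can thus fix $j$ with $R_j\ge1/(2k\pi(\mathbf 0))$.

Before time $\tau$, the chain visits a state with between $1$ and $q$ working automata. It suffices to bound $x$ at such a state $s$. Consider the event that the next rings are, in order:

1. a repair of some $l\ne j$ that is failed in $s$;
2. the shocks of the automata working in $s$;
3. a given repair $\sigma$ of $j$;
4. the shock of $l$.

The repairs in step 1 have total rate at least $1$, and all clocks together have rate at most $k\Gamma$. The event therefore has probability at least $\lambda_\sigma(k\Gamma)^{-q-3}$. It leads to $\phi_\sigma(\mathbf 0)$ without visiting $\mathbf 0$. Summing over $\sigma$ gives $x(s)\ge(k\Gamma)^{-q-3}R_j$, as required. ∎

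**Theorem 4.4.** *Assume (A1)–(A3). Put $L_\epsilon=\log(1/\epsilon)$ if $\mu=0$, and $L_\epsilon=\log(k\Gamma/\epsilon)$ otherwise. Let $\mathcal A$ be a family of at most $2k$ cuts, each with $w(A)\le w$. Then there is an $\epsilon$-approximation $y$ such that*
$$\operatorname{rank}_Ay\le\Bigl(\frac{nk\Gamma}{\epsilon}\Bigr)^C\exp\bigl(C\sqrt{wL_\epsilon}\bigr)\qquad\text{for all }A\in\mathcal A,$$
*where $C=C(q,\Lambda,\mu)$. There is also an $\epsilon$-approximation whose CP rank satisfies this bound with $w=k\Lambda$.*

*Proof.* Let $L=\lceil C_3L_\epsilon\rceil$, with $C_3$ a large constant. We may replace $w$ by $\max(w,L)$, since a factor $e^{O(L)}$ is absorbed by the polynomial factor. Take $\psi$ from Lemma 3.1 and put $\varphi(s)=\psi(|s|)$. We first claim that
$$|\mathcal U\varphi-\pi(\mathbf 0)x|\le\tfrac\epsilon2\,\pi(\mathbf 0)x\qquad\text{entrywise}. \tag{8}$$
If $\mu=0$, then $\pi(\mathbf 0)=\pi(\varphi)=1$, and (7) bounds the left-hand side by $e^{-L}x$. In general $\|\varphi-\mathbb 1_{\{\mathbf 0\}}\|_\infty\le e^{-L}$, so Lemma 4.2(ii) bounds it by $Cke^{-L}$. Lemma 4.3 then gives (8), since both sides vanish at $\mathbf 0$.

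Set $\eta=\frac\epsilon4(k\Gamma)^{-C_2}$. Since $|\varphi|\le1$, truncating the integral defining $\mathcal U\varphi$ at $t_*=C\log(k/\eta)$ changes it by at most $\eta$.

For $0\le j\le D$, let $S_j$ contain each automaton independently with probability $1-e^{-j/w}\le D/w$. Averaging over $S_j$ alone gives
$$\mathbb E_{S_j}f_{t,S_j}(s)=e^{-j|X^s(t)|/w}.$$
Choose the clocks, the sets $S_j$ and a uniform time $t\in[0,t_*]$ independently. The truncated integral is then the expectation of
$$Z(s)=t_*\sum_{j=0}^Dc_j\bigl(f_{t,S_j}(\mathbf 0)-f_{t,S_j}(s)\bigr).$$
We have $Z(\mathbf 0)=0$ and $|Z|\le t_*14^D$. Let $\bar Z$ be the mean of
$$M=\bigl\lceil2(t_*14^D/\eta)^2\log(8n^k)\bigr\rceil$$
independent copies of $Z$. By Hoeffding's inequality and a union bound, $\|\bar Z-\mathbb EZ\|_\infty\le\eta$ with probability at least $3/4$. On this event, (8) and Lemma 4.3 show that $y=\bar Z/\pi(\mathbf 0)$ is an $\epsilon$-approximation.

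To bound the ranks, fix $A\in\mathcal A$ and mark the synchronizations crossing it. Averaging Lemma 4.2(i) over $S_j$ gives, for every $t$,
$$\mathbb Ez^{|H_{S_j}(t)|}\le\prod_{i=1}^k\Bigl(1+\frac Dwg_i(t)\Bigr)\le e^{CD}.$$
By Markov's inequality, with probability at least $3/4$ we have
$$z^{|H_{S_j}(t)|}\le8kM(D+1)e^{CD}$$
simultaneously for all cuts, all copies and all $j$. Lemma 4.1 then yields
$$\operatorname{rank}_Ay\le1+M(D+1)\bigl(8kM(D+1)e^{CD}\bigr)^{\log3/\log z}.$$
Since $D\le10\sqrt{wL}$, this has the stated form. Both events hold together with probability at least $1/2$.

For the CP rank, repeat the argument with all synchronizations marked. ∎

**Remark.** No bound on the number of neighbours is needed, because a connection contributes to $w$ only through its rate. For example, the theorem applies to all-to-all pair synchronizations with rates of order $1/k$.

### 4.3. Networks without shielding

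In this subsection $\mu=0$. Two automata are *neighbours* if they take part in a common synchronization. Let $\alpha_i(u,t)$ be the probability that $\tau>t$ when automaton $i$ starts in the state $u$ and all the others are failed. This function is nonincreasing in $t$, is at most $e^{-t}$, and satisfies $\alpha_i(u,0)=\mathbb 1\{u\ne0\}$.

The network has *no shielding*, with constant $K\ge1$, if
$$\mathbb P_{s'}(\tau>t)\le K^{|s'|}\sum_{i:\,s_i'\ne0}\alpha_i(s_i,t) \tag{9}$$
for all $t\ge0$, all $s$, and all $s'$ reachable from $s$. In words, interactions cannot give a group a heavier lifetime tail than its members have in isolation.

**Theorem 4.5.** *Assume that $\mu=0$, that every automaton has at most $d$ neighbours, and that (9) holds. Then there is an $\epsilon$-approximation of CP rank at most $(nk)^{C\log(1/\epsilon)}$, where $C=C(d,\Gamma,K)$.*

*Proof.* We may take $d\ge1$. Fix an integer $t_0\ge1$ with $2Kd^2e^{-t_0}\le1/2$. Write
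$$F_t(s)=\mathbb P_s(\tau\le t),\qquad\nu_j(s)=\sum_{i=1}^k\alpha_i\bigl(s_i,(j-t_0)^+\bigr).$$
In the first two steps, $j=\lfloor t\rfloor$ and $\alpha_i$ denotes the $i$th summand of $\nu_j(s)$.

*Step 1: $F_t$ is small when $\nu_j$ is large.* Let $\mathcal E_i$ be the following event. During $[0,t_0+1]$, no transition involving $i$ rings and every neighbour of $i$ has a shock. Afterwards, $i$ survives for a further time $(j-t_0)^+$.

This event implies $\tau>t$, and it has probability at least $e^{-\Gamma(t_0+1)}2^{-d}\alpha_i$. For automata at pairwise distance at least $3$, these events depend on disjoint sets of clocks. The automata can be split into $d^2+1$ such classes. Using the class with the largest sum of the $\alpha_i$, we find $c=c(d,\Gamma,K)\in(0,1]$ such that
$$F_t\le e^{-c\nu_j},\qquad1-F_t\ge\tfrac c2\min(1,\nu_j). \tag{10}$$

*Step 2: a low-degree approximation.* Consider the subgraph induced by the automata with no shock in $[0,t_0]$. Call its connected components *blocks*, and regard every other automaton as a block of size one.

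Condition on the clocks in $[0,t_0]$, and let $p_B(s)$ be the conditional probability that some member of the block $B$ works at time $t$. After time $t_0$ the blocks evolve independently, because the working participants of a synchronization all lie in one block. Therefore
$$F_t(s)=\mathbb E\prod_B(1-p_B(s))=\mathbb E\sum_{\mathcal J}(-1)^{|\mathcal J|}\prod_{B\in\mathcal J}p_B(s), \tag{11}$$
where $\mathcal J$ runs over the sets of blocks. Furthermore,
$$p_B(s)\le K^{|B|}\sum_{i\in B}\alpha_i. \tag{12}$$
For $t\le t_0$ this holds because there are no repairs. For $t>t_0$, apply (9) to the state that agrees with $X^s(t_0)$ on $B$ and is zero elsewhere. This state is reachable from $s$ by (A1).

For a set $U$, define $\mathcal L(U)$ by going backwards in time from $t_0$ to $0$. Start from $U$, and add $V_\sigma$ whenever a synchronization $\sigma$ meeting the current set rings. Given the clocks, the term of (11) indexed by $\mathcal J$ depends only on the coordinates of $s$ in $\mathcal L(\bigcup\mathcal J)$.

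The size of this set is dominated by a branching process in which each individual produces $d$ new ones at rate $\Gamma$. Thus $\mathbb Ee^{\theta|\mathcal L(U)|}\le u(t_0)^{|U|}$, where $u'=\Gamma u(u^d-1)$ and $u(0)=e^\theta$. For a small enough constant $\theta>0$ we have $u(t_0)\le2$, and hence
$$\mathbb P(|\mathcal L(U)|>D)\le2^{|U|}e^{-\theta D}.$$

Let $\tilde F_t$ be obtained from (11) by keeping only the terms with $|\mathcal L(\bigcup\mathcal J)|\le D$. It lies in the space $\mathcal V_D$ spanned by the functions of at most $D$ coordinates.

Given disjoint connected sets $B$ are all blocks with probability at most $\prod_Be^{-t_0(|B|-1)}$. This event depends only on the shocks, so it is independent of $\mathcal L$. By (12),
$$|F_t-\tilde F_t|\le e^{-\theta D}\Bigl[\exp\Bigl(\sum_{B\text{ connected}}(2K)^{|B|}e^{-t_0(|B|-1)}\sum_{i\in B}\alpha_i\Bigr)-1\Bigr].$$
At most $d^{2(m-1)}$ connected sets of size $m$ contain a given automaton. The choice of $t_0$ therefore gives
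$$|F_t-\tilde F_t|\le e^{-\theta D}\bigl(e^{4K\nu_j}-1\bigr). \tag{13}$$

*Step 3: combining the two regimes.* Round each summand of $\nu_j$ up to a multiple of $1/k$. The result $\hat\nu_j$ satisfies $\nu_j\le\hat\nu_j\le\nu_j+1$. Put $R=c^{-1}\log(2/\epsilon)\ge1$ and $I_j=\mathbb 1\{\hat\nu_j\le R+1\}$.

Where $I_j=0$, (10) gives $F_t\le\epsilon/2$. Where $I_j=1$, the bound (13) is at most $e^{-\theta D+4K(R+1)}\min(1,\nu_j)$. By (10), we can choose $D=O(\log(1/\epsilon))$ so that, in both cases,
$$|F_t-I_{\lfloor t\rfloor}\tilde F_t|\le\epsilon(1-F_t).$$
Since $x=\int_0^\infty(1-F_t)\,dt$, the tensor $y=\int_0^\infty(1-I_{\lfloor t\rfloor}\tilde F_t)\,dt$ is an $\epsilon$-approximation.

For $j\ge j_0=t_0+\lceil\log k\rceil$ we have $\nu_j\le1$, so $I_j\equiv1$. Hence $y$ belongs to $\mathcal V_D+\sum_{j<j_0}I_j\mathcal V_D$. The space $\mathcal V_D$ is spanned by at most $(nk)^D$ rank-one tensors.

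Finally, $k\hat\nu_j$ is a sum of integer-valued functions of single coordinates, with values in $\{0,\dots,k^2\}$. By Vandermonde interpolation, $I_j$ is a linear combination of $k^2+1$ tensors of the form $u^{k\hat\nu_j}$ with $u>0$, each of rank one. The CP rank of $y$ is thus at most $(j_0+1)(k^2+1)(nk)^D$. ∎

## 5. Lower bounds

We now show that pairs of components that prolong each other's life force large ranks.

Let $\mu=0$, and suppose that a cut $A$ separates the two members of each of $4N$ disjoint pairs. Each member has a designated working state, and all other automata start failed. Suppose that the pairs then evolve independently. Assume that the lifetime of a pair has distribution function $F_1$ if one member starts in its designated state and the other is failed, and $F_2$ if both start in their designated states. Assume also that $0<F_2(t)\le F_1(t)^2$ for $t>0$, and put
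$$\theta(t)=\log\frac{F_1(t)^2}{F_2(t)},\qquad f(h)=\int_0^\infty\bigl(1-F_1(t)^{3N}e^{-h\theta(t)}\bigr)\,dt.$$
Then $f(h)$ is the MTTA when $3N$ members work and exactly $h$ pairs have both members working. The function $f$ is nondecreasing, and $\theta\ge F_1^2-F_2$.

**Lemma 5.1.** *Let $g,\ell,D$ be positive integers such that $h_j:=g(j^2+\ell^2)\le N$ for $0\le j\le D$. Suppose that*
$$\Delta:=\frac12\int_{\{t:\ \theta(t)\ge6/(g\ell)\}}F_1(t)^{3N}dt\ \ge\ 4\epsilon\,e^{6\ell}\sum_{j=0}^D\frac{f(h_j)}{(1+j)^2}. \tag{14}$$
*Then every $\epsilon$-approximation $y$ satisfies*
$$\operatorname{rank}_Ay\ge2^D\Bigl(\frac{\Delta}{8e^{6\ell}f(N)}\Bigr)^2.$$

*Proof.* Let $c_j=\prod_{i\ne j}h_i/(h_i-h_j)$. By Lagrange interpolation, the functional
$$\Phi(u)=\sum_{j=0}^Dc_ju(h_j)-u(0)$$
annihilates polynomials of degree at most $D$. We have
$$\prod_{i\ge1}\Bigl(1+\frac{\ell^2}{i^2}\Bigr)\le e^{\pi\ell},\qquad\prod_{\substack{1\le i\le D\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2\quad(j\ge1).$$
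Thus $|c_0|\le e^{\pi\ell}$, and $|c_j|\le2\ell^2e^{\pi\ell}/j^2$ for $j\ge1$. In both cases
$$|c_j|\le e^{6\ell}(1+j)^{-2},\qquad\text{so}\qquad1+\sum_j|c_j|\le2e^{6\ell}. \tag{15}$$

Let $Z$ be a sum of independent exponential variables with rates $h_0,\dots,h_D$. Then $\mathbb P(Z>u)=\sum_jc_je^{-h_ju}$ for $u\ge0$, and $\mathbb EZ=\sum_j1/h_j\le3/(g\ell)$. Markov's inequality gives
$$\Phi(f)=\int_0^\infty F_1(t)^{3N}\,\mathbb P(Z\le\theta(t))\,dt\ge\Delta.$$

We convert this into a rank bound by the pattern matrix method [20]. Divide the pairs into $N$ groups of four, and label the pairs of each group by $(v,b)\in\{1,2\}\times\{\pm1\}$.

A row index chooses $u\in\{\pm1\}^2$ in each group, and makes the members in $A$ of the pairs $(1,u_1)$ and $(2,u_2)$ work. A column index chooses one pair $(v,b)$ in each group, and makes its member outside $A$ work. All other automata are failed. This selects $4^N\times4^N$ submatrices $\mathsf X$ and $\mathsf Y$ of the unfoldings of $x$ and $y$.

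A group contains a pair with both members working exactly when $\Omega_{u,(v,b)}:=bu_v$ equals $1$. Each entry thus determines a sign pattern $\omega\in\{\pm1\}^N$, and each pattern occurs $8^N$ times. The entry of $\mathsf X$ is $f(h)$, where $h$ is the number of plus signs in $\omega$.

Define $\kappa(\omega)$ by spreading the coefficient of $u(h)$ in $\Phi$ evenly over the patterns with $h$ plus signs. Let $\Psi$ be the matrix with entries $8^{-N}\kappa(\omega)$. Then $\langle\Psi,\mathsf X\rangle=\Phi(f)\ge\Delta$. By (14), (15) and $f(0)\le f(h_0)$, it follows that $\langle\Psi,\mathsf Y\rangle\ge\Delta/2$.

Put $\hat\kappa(S)=\sum_\omega\kappa(\omega)\prod_{i\in S}\omega_i$. The average of $\prod_{i\in S}\omega_i$ over the patterns with $h$ plus signs is a polynomial in $h$ of degree at most $|S|$. Hence $\hat\kappa(S)=0$ for $|S|\le D$, while $|\hat\kappa(S)|\le2e^{6\ell}$ for all $S$. Fourier inversion gives
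$$\Psi=16^{-N}\sum_S\hat\kappa(S)\bigotimes_{i=1}^N\Omega_i^S,$$
where $\Omega_i^S=\Omega$ for $i\in S$, and $\Omega_i^S$ is the $4\times4$ matrix of ones otherwise.

The matrix $\Omega$ has norm $\sqrt8$, and its row and column sums vanish. The summands therefore have mutually orthogonal row spaces and column spaces, so $\|\Psi\|_2\le2e^{6\ell}4^{-N}2^{-D/2}$. The claim follows from
$$\Delta/2\le\|\Psi\|_2\sqrt{\operatorname{rank}\mathsf Y}\,\|\mathsf Y\|_F,\qquad\|\mathsf Y\|_F\le2\cdot4^Nf(N).\qquad∎$$

Given a graph $G$ on $k$ vertices with maximum degree $d$, and $0<\lambda\le1$, we define the *timer network* as follows. Put $J=\lceil\log k\rceil+3$. Each automaton has states $0,1,\dots,J$ and a protected state $\star$. Besides its shock, it has a local transition of rate $J$ that maps $j$ to $j-1$ for $1\le j\le J$. Each edge carries a synchronization of rate $\lambda$, which sends both endpoints to $\star$ if both are in $\{1,\dots,J\}$.

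Assumptions (A1)–(A3) hold with $q=2$, $\Lambda=d\lambda$ and $\mu=0$. For fixed $d$, both $n$ and $\Gamma$ are $O(\log k)$.

**Theorem 5.2.** *There are $c,C>0$, depending only on $d$, with the following property. If a cut $A$ of a timer network satisfies*
$$C\le\log(1/\epsilon)\le\min\{1/\lambda,\ c\,w(A)\},$$
*then every $\epsilon$-approximation $y$ has*
$$\operatorname{rank}_Ay\ge\exp\bigl(c\sqrt{w(A)\log(1/\epsilon)}\bigr).$$

*Proof.* Write $w=w(A)$. From the $w/\lambda$ crossing edges, a greedy choice gives an induced matching of $4N$ edges, where $N=\lfloor w/(8d^2\lambda)\rfloor$. We use these pairs, with designated state $J$.

For a given automaton, let $U$ be the time of the $J$th ring of its timer. Then $\mathbb EU=1$, and Chernoff bounds give
$$\mathbb P(U>t)\le2^Je^{-Jt/2},\qquad\mathbb P(U>4)\le\frac1{20k},\qquad\mathbb P(U<1/4)\le\frac15.$$
An unprotected automaton fails at $U$ or at its first shock, whichever comes first. A protected one fails only at its first shock. Hence $0<F_2\le F_1^2$.

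Consider the event that the synchronization of a pair rings before time $1/4$, both timers expire in $[1/4,4]$, and neither member has a shock before time $5$. It has probability at least $c_0\lambda$, for an absolute constant $c_0\in(0,1]$. On this event the pair survives until time $5$, whereas two isolated members would both have failed by time $4$. Therefore
$$\theta(t)\ge c_0\lambda,\qquad F_1(t)^{3N}\ge1/2\qquad(4\le t\le5).$$

The lifetime of the system is at most the largest $U$ plus the largest lifetime of a protected automaton. The first term has mean at most $5$. Only the $2h$ members of fully working pairs can become protected. For each of them, the probability of becoming protected and having no shock by time $t$ is at most $\lambda e^{-t}$. Thus
$$f(h)\le5+\int_0^\infty\min(1,2h\lambda e^{-t})\,dt\le6+\log(1+2\lambda h).$$

Choose
$$\ell=\Bigl\lfloor\frac{\log(1/\epsilon)}8\Bigr\rfloor,\qquad g=\Bigl\lceil\frac6{c_0\lambda\ell}\Bigr\rceil,\qquad D=\Bigl\lfloor\sqrt{N/(2g)}\Bigr\rfloor.$$
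Since $\lambda\ell\le1$, we have $g\le7/(c_0\lambda\ell)$. Hence $N/g\ge c_1w\ell$ for some $c_1=c_1(d)>0$. For small $c$, this gives $\ell^2\le N/(2g)$, so $h_D\le N$.

We have $\Delta\ge1/4$. The sum in (14) is $O(\ell)$, and $\epsilon\le e^{-8\ell}$, so (14) holds when $C$ is large. Lemma 5.1 yields
$$\log\operatorname{rank}_Ay\ge D\log2-12\ell-2\log\bigl(6+\log(1+w)\bigr)-O(1).$$
For small $c$ and large $C$, the first term dominates, and it is at least a constant multiple of $\sqrt{w\ell}$. ∎

**Remark.** Fix $d$, a small $\epsilon$, and $\lambda\le1/\log(1/\epsilon)$. Let $r$ be the least maximal TT-rank of an $\epsilon$-approximation for the timer network, minimized over all orderings of the automata. By Theorems 4.4 and 5.2, $r$ is polynomial in $k$ if and only if the cutwidth of $G$ is $O(\log^2k)$. On square grids $r=\exp(\Theta(k^{1/4}))$, and on bounded-degree expanders $r=\exp(\Theta(k^{1/2}))$.

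## 6. Computational remarks

### 6.1. Assembling the tensor train

When $\mu=0$, the proof of Theorem 4.4 is a randomized construction with success probability at least $1/2$. For each sampled $f_{t,S}$, mark all synchronizations and discard their rings outside $H_S(t)$. Each remaining $P_\sigma$ is a TT operator, with rank at most $3$ at the cuts it crosses and rank $1$ elsewhere.

Multiplying these operators gives the ranks of Lemma 4.1 at all cuts at once, without rounding. The number of arithmetic operations is polynomial in the rank bound and in the size of the model. With repairs, the construction approximates $\pi(\mathbf 0)x$, and does not compute the scalar $\pi(\mathbf 0)$.

### 6.2. Ordering of the subsystems

In [16], the automata are ordered to reduce the bandwidth of the connection graph. The quantity that enters Theorem 4.4 is instead the cutwidth weighted by the synchronization rates. A long connection of small rate therefore has little effect on the bound. Under the hypotheses of Theorem 4.5, every ordering gives polynomial ranks at fixed accuracy.

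## 7. Case studies

### 7.1. Propagating software failures

In the model of [16], a component is healthy, has failed software, or has failed hardware. The last state is our state $0$. When the software clock of a healthy component rings, its software fails, and so does the software of the components that consume its data. As in [16], we take the hardware failure rate after a software failure to be at least the rate before it.

Order the three states by health. Represent hardware failure by one clock acting on both working states, and a second clock acting only after software failure. The transitions of a component are then monotone maps, which act regardless of the other components. Transitions of other components can only lower its state.

A component therefore never outlives its isolated copy started from an equal or healthier state. A union bound gives (9) with $K=1$.

Suppose that the in-degrees, the out-degrees and the ratios between rates are bounded. After rescaling time, Theorem 4.5 gives CP rank $k^{O(\log(1/\epsilon))}$ for every such topology, including expanders. The experiments in [16] use random topologies and rates that grow with the index, so our constants are not uniform over that particular family.

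### 7.2. Load sharing

For two-state components, condition (9) can be checked from the exit rates. Let $\gamma(s)=-Q_{ss}$, and let $\gamma_i$ be its value when only $i$ works.

**Lemma 7.1.** *Let $n=2$, $\mu=0$ and $\delta>0$. Suppose that $\gamma(s)\ge\delta+\min_{i:\,s_i\ne0}\gamma_i$ whenever $|s|\ge2$. Then (9) holds with $K=1+\Gamma/\delta$. The hypothesis holds with $\delta=1-\Lambda$ whenever $\Lambda<1$.*

*Proof.* Start from $s'\ne\mathbf 0$, and let $\gamma_*=\min_{i:\,s'_i\ne0}\gamma_i\le\Gamma$. The chain visits at most $|s'|-1$ states with two or more working automata, each with exit rate at least $\gamma_*+\delta$. It visits at most one further nonzero state, with exit rate at least $\gamma_*$.

Let $Z$ be a sum of $|s'|-1$ independent exponential variables of rate $\gamma_*+\delta$. Then
$$\mathbb P_{s'}(\tau>t)\le e^{-\gamma_*t}\,\mathbb Ee^{\gamma_*Z}=e^{-\gamma_*t}(1+\gamma_*/\delta)^{|s'|-1}.$$
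This proves (9), because $\alpha_i(s_i,t)=e^{-\gamma_it}$ for every $i$ working in $s'$.

For the last statement, a working automaton $i$ fails through local transitions at rate at least $\gamma_i-\Lambda$. A second working automaton contributes at least $1$ to the exit rate. ∎

Given a graph $G$ and $\beta\ge1$, consider two-state components that fail at rate $1$ while some neighbour in $G$ works, and at rate $\beta$ otherwise. The additional rate $\beta-1$ is a transition involving the component and its neighbours.

**Theorem 7.2.** *Let $G$ have maximum degree $d$.*

*(i) If $1\le\beta<2$, there is an $\epsilon$-approximation of CP rank at most $k^{C\log(1/\epsilon)}$, where $C=C(d,\beta)$.*

*(ii) Let $\beta>2$ and $0<\kappa<\frac12-\frac1\beta$. There are $c,\epsilon_0,m_0>0$, depending only on $d,\beta,\kappa$, with the following property. If $\epsilon\le\epsilon_0$ and a cut $A$ is crossed by $m\ge m_0$ edges of $G$, then every $\epsilon$-approximation satisfies $\operatorname{rank}_Ay\ge\exp(c\,m^\kappa)$.*

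*Proof.* For (i), we have $\gamma_i=\beta$, and $\gamma(s)\ge2$ whenever $|s|\ge2$. Each automaton shares synchronizations with at most $d^2$ others, and $\Gamma$ is bounded in terms of $d$. Apply Lemma 7.1 with $\delta=2-\beta$, and then Theorem 4.5.

For (ii), take an induced matching of $4N$ crossing edges, with $N=\lfloor m/(8d^2)\rfloor$. Here $F_1(t)=1-e^{-\beta t}$. The function $F_2$ is the distribution function of a sum of independent exponential variables with rates $2$ and $\beta$, while $F_1^2$ corresponds to rates $2\beta$ and $\beta$. Hence
$$0<F_2\le F_1^2,\qquad\theta(t)\ge e^{-2t}-2e^{-\beta t}.$$

Set $\ell=1$, $g=\lceil N^{1-2\kappa}\rceil$ and $D=\lfloor\sqrt{N/g-1}\rfloor$. For large $N$, on the interval
$$\beta^{-1}\log(6N)\le t\le\tfrac12\log(g/12)$$
we have $F_1^{3N}\ge1/2$ and $\theta(t)\ge e^{-2t}/2\ge6/g$. Consequently
$$\Delta\ge\tfrac14\Bigl(\tfrac12-\kappa-\tfrac1\beta\Bigr)\log N-O(1).$$
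The shocks alone give $f(N)\le1+\log(3N)$. Thus $\Delta/f(N)$ is bounded below by a positive constant, and (14) holds for $\epsilon\le\epsilon_0$. Since $D\ge N^\kappa/2$ for large $N$, Lemma 5.1 completes the proof. ∎

On square grids and bounded-degree expanders, every ordering has a cut with $m=\Omega(\sqrt k)$. At fixed small accuracy, the optimal TT-ranks therefore change from polynomial to stretched exponential at $\beta=2$.

## 8. Conclusions

For non-repairable networks satisfying (A1) and (A2), the worst-case logarithm of the TT-rank of the MTTA vector has order $\sqrt{w\log(1/\epsilon)}$, apart from terms logarithmic in $nk\Gamma/\epsilon$. The upper bound extends to subcritical local repairs, with $\log(k\Gamma/\epsilon)$ in place of $\log(1/\epsilon)$. For non-repairable networks of bounded degree and rates, superpolynomial ranks at fixed accuracy require both a wide cut and shielding.

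These results concern the solution vector, and do not bound the ranks of the intermediate matrices in the Neumann iterations of [16]. The regime $\rho\ge1$, the critical case $\beta=2$, and the optimal dependence on $\epsilon$ in Theorem 4.5 remain open.

## References

1. A. Anshu, I. Arad, D. Gosset, Entanglement subvolume law for 2D frustration-free spin systems, Proc. STOC, 2020.
2. P. Buchholz, T. Dayar, J. Kriege, M. C. Orhan, On compact solution vectors in Kronecker-based Markovian analysis, Perform. Eval. 115 (2017).
3. S. Budzinskiy, Entrywise tensor-train approximation of large tensors via random embeddings, arXiv:2403.11768.
4. H. Buhrman, R. Cleve, A. Wigderson, Quantum vs. classical communication and computation, Proc. STOC, 1998.
5. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, Bounds for small-error and zero-error quantum algorithms, Proc. FOCS, 1999.
6. A. El Hachimi, M. Boubekraoui, S. Serra-Capizzano, Quantized tensor-train PageRank: exact ranks, positive approximations, and structured solvers, arXiv:2612.07003.
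7. P. Gelß, S. Matera, R. Schneider, A. Uschmajew, On low-rank tensor train approximability for linear nearest neighbor systems, arXiv:2607.06453.
8. P. Georg, L. Grasedyck, M. Klever, R. Schill, R. Spang, T. Wettig, Low-rank tensor methods for Markov chains with applications to tumor progression models, arXiv:2006.08135.
9. L. Grasedyck, Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure, Computing 72 (2004).
10. L. Grasedyck, Hierarchical singular value decomposition of tensors, SIAM J. Matrix Anal. Appl. 31 (2010).
11. J. Kahn, N. Linial, A. Samorodnitsky, Inclusion-exclusion: exact and approximate, Combinatorica 16 (1996).
12. D. Kressner, F. Macedo, Low-rank tensor methods for communicating Markov processes, Proc. QEST, 2014.
13. D. Kressner, A. Uschmajew, On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems, Linear Algebra Appl. 493 (2016).
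14. G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.
15. E. Lubetzky, A. Sly, Information percolation and cutoff for the stochastic Ising model, J. Amer. Math. Soc. 29 (2016).
16. G. Masetti, L. Robol, Tensor methods for the computation of MTTA in large systems of loosely interconnected components, arXiv:1907.02449.
17. I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).
18. G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.
19. A. A. Razborov, Quantum communication complexity of symmetric predicates, Izv. Math. 67 (2003).
20. A. A. Sherstov, The pattern matrix method, SIAM J. Comput. 40 (2011).
21. A. A. Sherstov, Algorithmic polynomials, Proc. STOC, 2018.
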